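# PERFORMATIVE STEERING OF PARETO LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In performative multi-objective optimization, a learner balances several objectives on data that react to the deployed model. Conflicting objectives leave a continuum of performative Pareto stationary (PPS) points. Multi-gradient descent (MGD) selects one by steps that worsen no objective on the current data. We ask who controls this selection, and show that an arbitrarily small collective inside one group can. Under a geometric condition, a single arbitrarily weak perturbation of that group's data moves *every* learner that avoids regressions and settles exponentially to any chosen compromise. The change persists after the perturbation ends. The condition holds for almost every affine instance with $m$ objectives in dimension $d\ge 2m$, however weak the performative feedback. Harming another group in this way requires both feedback and adaptive weights. For two objectives, we characterize exactly when MGD can be steered toward the collective, and show that a proximal multiplier update can remove protection that MGD has. We also compute the sharp limiting energy of steering, which gives $\Theta(\delta^{-2})$ rounds for perturbations of size $\delta$.

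## 1 INTRODUCTION

A model that serves several populations is often updated under a no-regression rule: a new version ships only if no group does worse on the latest data. The rule appears to protect each group from the others. However one group changes its behavior, the remaining groups must still pass their own tests.

In performative prediction, the latest data depend on the model in use (Perdomo et al., 2020). Deploying $\theta$ induces a distribution $D(\theta)$, and objective $i$ has decoupled risk and gradient

$$J_i(\tilde\theta;\theta)=\mathbb E_{Z\sim D(\theta)}[\ell_i(\tilde\theta;Z)],\qquad g_i(\theta)=\nabla_1J_i(\theta;\theta).$$

Anonymous (2027) introduced this setting as performative multi-objective optimization (PMOO). A model is **performative Pareto stationary** (PPS) if $0\in\operatorname{conv}\{g_1(\theta),\dots,g_m(\theta)\}$. That work analyzes MGD, a first-order form of the no-regression rule, and a proximal variant (PMGD). Its contraction theorems apply when there is only one PPS point. Its experiments show that, in general, the outcome depends on the algorithm and the initialization.

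This raises a question about what happens after convergence. *Once the learner has settled on a compromise, how large a part of one group does it take to replace that compromise with another?* Against fixed objective weights, a small collective has a proportionally small effect. We show that against a no-regression learner there is typically no minimum size.

The reason is that a decoupled gradient need not be the gradient of any function. A weak perturbation can lead the model around a small loop near the PPS set, along which every other group is indifferent at each instant. When the perturbation returns to its starting value, the model has slipped along the PPS set. Nothing pulls it back, so the slips accumulate. This mechanism is classical in nonholonomic control. Appendix A credits those sources and discusses other related work. Our main contributions are:

- We prove that one arbitrarily weak signal, fixed in advance, steers a whole class of no-regression learners between PPS points. The class includes learners with memory, randomness, and knowledge of the signal (Sec. 3).
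- For two objectives, we give a necessary and sufficient condition for steering MGD. For affine gradients it reduces to $d\ge3$ and the asymmetry of one matrix (Sec. 4.1).
- We determine the minimum energy of steering MGD in the weak-signal limit, including the constant (Sec. 4.2).
- We work out the conditions for mean estimation, linear regression, and strategic logistic regression (Sec. 5).

## 2 PROBLEM SETUP

Let $\Theta=\mathbb R^d$ and $m\ge2$. Write $G=[g_1,\dots,g_m]$, and let $\Delta_m$ be the probability simplex.

**Assumption 2.1** (Contractive regime). *Each $g_i$ is $C^\infty$, $\Gamma$-Lipschitz, and $\alpha$-strongly monotone: $\langle g_i(\theta)-g_i(\theta'),\theta-\theta'\rangle\ge\alpha\|\theta-\theta'\|^2$ with $\alpha>0$.*

We assume this throughout. Apart from differentiability, it follows from the usual condition that curvature dominates sensitivity (Anonymous, 2027, Lemma E.3). Fix $\eta\in(0,2\alpha/\Gamma^2)$ and put $r=\sqrt{1-2\eta\alpha+\eta^2\Gamma^2}<1$. Note that $\eta\Gamma<2$.

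For each $\lambda\in\Delta_m$, the field $G(\cdot)\lambda$ has a unique zero $\theta(\lambda)$, which is smooth in $\lambda$. The PPS set is $\mathcal S=\{\theta(\lambda):\lambda\in\Delta_m\}$. The strictly positive multipliers give a connected dense subset $\mathcal S^\circ$.

**Signals.** A collective within group $m$ adds $u_t\in\mathbb R^d$ to that group's gradient in round $t$. For squared or logistic loss on fixed features, changing some labels has exactly this effect. We call $(u_t)$ a *$\delta$-signal* if $\|u_t\|\le\delta$ for all $t$ and $u_t=0$ for all large $t$. The learner faces

$$G_u(\theta)=[g_1(\theta),\dots,g_{m-1}(\theta),\,g_m(\theta)+u],\qquad \nu(\theta,u)=\min_{\lambda\in\Delta_m}\|G_u(\theta)\lambda\|.$$

MGD ($\tau=0$) and PMGD ($\tau>0$) use the update

$$\lambda_{t+1}\in\arg\min_{\lambda\in\Delta_m}\big\{\|G_{u_t}(\theta_t)\lambda\|^2+\tau\|\lambda-\lambda_t\|^2\big\},\qquad\theta_{t+1}=\theta_t-\eta G_{u_t}(\theta_t)\lambda_{t+1}.$$

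**Definition 2.2** (Pareto learner). A *Pareto learner* with constants $C\ge1$ and $q\in[0,1)$ is any procedure whose steps $v_t=\theta_{t+1}-\theta_t$ satisfy the following for every signal.

- **(P1) No regression.** $G_{u_t}(\theta_t)^\top v_t\le0$ coordinatewise.
- **(P2) Settling.** $\|v_t\|\le C\nu(\theta_t,u_t)$. Moreover, $\nu(\theta_{t+n},u)\le Cq^n\nu(\theta_t,u)$ whenever $u_t=\dots=u_{t+n-1}=u$.

The definition places no restriction on how the steps are computed. The following elementary lemma supplies examples.

**Lemma 2.3** (Examples of Pareto learners).

*(i) MGD is a Pareto learner.*

*(ii) PMGD is a Pareto learner in the variables $(\theta,\zeta)$, where $\zeta=\eta\sqrt\tau\lambda$, for the fields*

$$\hat g_i(\theta,\zeta)=\big(g_i(\theta),\ \zeta/\eta-\sqrt\tau e_i\big).$$

*(iii) Suppose each $J_i(\cdot;\theta)$ is $\mu$-strongly convex, each $\nabla_1J_i$ is $\varepsilon L$-Lipschitz in the deployed model, and $2\varepsilon L<\mu$. Consider retraining to any model that is Pareto optimal on the current data and no worse than $\theta_t$ for each objective. This is a Pareto learner.*

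Part (iii) includes Nash bargaining with the deployed model as the disagreement point.

**Definition 2.4** (Steering). A learner *can be steered* from $\theta_a$ to $\theta_b$ if, for every $\delta>0$, some $\delta$-signal makes the iterates started at $\theta_a$ converge to a point within $\delta$ of $\theta_b$.

**Why steering is nontrivial.** Anonymous (2027) distinguishes environment drift from multiplier drift. Removing either one protects the other groups.

**Proposition 2.5** (Both drifts are needed).

*(i) Gradient descent with fixed weights $\lambda$, started at $\theta(\lambda)$, stays within $\eta\delta/(1-r)$ of that point under every $\delta$-signal.*

*(ii) Suppose $g_i=\nabla f$ for some $i<m$, as holds when objective $i$ is non-performative. Under a signal of any size, $f(\theta_t)\le f(\theta_0)$ for MGD and $f(\theta_t)\le f(\theta_0)+\eta\tau$ for PMGD.*

## 3 STEERING ANALYSIS FOR PARETO LEARNERS

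Let $B=[g_1,\dots,g_{m-1}]$ collect the gradients that the collective cannot alter. Call $\theta$ *regular* if $B(\theta)$ has full column rank. At a regular point, the directions that are neutral for all these objectives form the space

$$\mathcal N(\theta)=\ker B(\theta)^\top.$$

**Definition 3.1** (Barrier). A *barrier* is a smooth embedded submanifold $\Sigma$ of dimension less than $d$, consisting of regular points, such that $\mathcal N(\theta)\subseteq T_\theta\Sigma$ for every $\theta\in\Sigma$.

A barrier may be arbitrarily small. Without performativity, the level sets of the other groups' losses provide a barrier through every regular point.

**Theorem 3.2** (Universal steering). *Let $\mathcal C\subseteq\mathcal S^\circ$ be a connected set of regular points that meets no barrier. Fix $\theta_a,\theta_b\in\mathcal C$, $\delta>0$, and constants $(C,q)$. There is a single $\delta$-signal under which every Pareto learner with these constants, started at $\theta_a$, converges to a PPS point within $\delta$ of $\theta_b$.*

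The same signal works for every learner because (P1) leaves almost no freedom near an interior PPS point. There, a positive combination of the gradients nearly vanishes. A step that harms no objective must therefore be nearly neutral for all of them. Together with (P2), this determines the learner's response to a slow signal to first order.

Barriers can be ruled out using only the *curls* $\Omega_i=\frac12(Dg_i-Dg_i^\top)$.

**Lemma 3.3** (Curl test). *If $\theta$ lies on a barrier, then $\Omega_1(\theta),\dots,\Omega_{m-1}(\theta)$ are linearly dependent as bilinear forms on $\mathcal N(\theta)$.*

**Corollary 3.4** (Steering is generic). *Let $d\ge2m$, and consider instances $g_i(\theta)=A_i\theta-b_i$ with $A_i+A_i^\top\succ0$. On an open dense set of such instances, of full Lebesgue measure, every Pareto learner can be steered from every point of $\mathcal S^\circ$ to every point of $\mathcal S$.*

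This is the affine family in the synthetic experiments of Anonymous (2027). By density, an arbitrarily small change to any static quadratic instance in these dimensions replaces the protection of Proposition 2.5(ii) by complete steerability.

**Proximal MGD.** For PMGD, the multiplier supplies additional neutral directions. As a result, the curl test no longer involves $\mathcal N$.

**Corollary 3.5** (Steering PMGD). *Suppose the matrices $\Omega_1(\theta),\dots,\Omega_{m-1}(\theta)$ are linearly independent at every $\theta\in\mathcal S^\circ$. For every $\tau>0$, PMGD can be steered from $(\theta(\lambda),\lambda)$ to $(\theta(\lambda'),\lambda')$ for all $\lambda,\lambda'\in\Delta_m$ with $\lambda>0$.*

## 4 SHARP ANALYSIS FOR TWO OBJECTIVES

Let $m=2$, and assume that $g_1$ and $g_2$ have different zeros. Write $\gamma(s)=\theta(1-s,s)$, so that $s$ is the weight of the collective's group. At $\gamma(s)$, define

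$$n(s)=g_1-g_2\ne0,\qquad A(s)=(1-s)Dg_1+sDg_2.$$

Then $g_1(\gamma(s))=s\,n(s)$ and $\gamma'(s)=A(s)^{-1}n(s)$, so $\gamma$ is a smooth embedding of $[0,1]$. Its points with $s>0$ are regular, and at these points

$$h(s):=\langle g_1(\gamma(s)),\gamma'(s)\rangle=s\,n^\top A^{-1}n>0.$$

Thus increasing $s$ moves the model against objective 1. Fix $0<s_0<s_1<1$.

### 4.1 Barriers are the only protection

**Theorem 4.1** (Exact criterion). *MGD can be steered from $\gamma(s_0)$ to $\gamma(s_1)$ if and only if no barrier meets $\gamma([s_0,s_1))$.*

A single small surface orthogonal to $g_1$ therefore blocks every sufficiently weak signal forever, even at a fixed stepsize.

**Corollary 4.2** (Affine dichotomy). *Let $g_1(\theta)=A_1\theta-b_1$, with $g_2$ arbitrary. MGD can be steered from $\gamma(s_0)$ to $\gamma(s_1)$ if and only if $d\ge3$ and $A_1\ne A_1^\top$.*

When $d=2$ and $A_1\ne A_1^\top$, MGD cannot be steered toward the collective. By Corollary 3.5, PMGD can be, for every $\tau>0$. Smoothing the multiplier can thus remove protection.

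### 4.2 The cost of steering

Let $d\ge3$. Let the columns of $E(s)$ be a smooth orthonormal basis of $n(s)^\perp$, and put

$$K(s)=E^\top A(s)E,\qquad K_1(s)=E^\top Dg_1(\gamma(s))E,\qquad \chi_\omega=\frac{e^{\mathrm i\omega}-1}{\eta}.$$

Define the *steering efficiency*

$$\beta(s)=\frac{\eta s^2}{h(s)}\ \max_{\omega\in\mathbb R,\ z\in\mathbb C^{d-1},\ \|z\|=1}\ \frac{-\operatorname{Re}\big[\bar\chi_\omega\,z^*(K_1(s)+\chi_\omega I)z\big]}{\|(K(s)+\chi_\omega I)z\|^2}.\tag{1}$$

Call a signal *successful* if MGD started at $\gamma(s_0)$ converges to some $\gamma(s)$ with $s\ge s_1$. Let $\mathcal E_\delta$ be the infimum of the energy $\sum_t\|u_t\|^2$ over successful $\delta$-signals. Let $T_\delta$ be the least number of nonzero terms in such a signal.

**Theorem 4.3** (Sharp cost). *The function $\beta$ is continuous and nonnegative, and $\beta(s)>0$ exactly when $K_1(s)\ne K_1(s)^\top$. If $\beta>0$ on $[s_0,s_1]$, then*

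$$\lim_{\delta\to0}\mathcal E_\delta=\int_{s_0}^{s_1}\frac{ds}{\beta(s)},\qquad T_\delta=\Theta(\delta^{-2}).$$

The total energy stays bounded as the collective becomes weaker. A smaller collective only has to act for longer. The lower bound covers all signals, and nearly optimal ones are locally sinusoidal.

## 5 EXAMPLES

**Mean estimation.** Take squared loss in $\mathbb R^3$. Let the two group means be $\varepsilon\,e_3\times\theta$ and $e_3+\varepsilon\,e_3\times\theta$, with $0<\varepsilon<1$. Then $\gamma(s)=se_3$, and in coordinates $\theta=(x_1,x_2,x_3)$,

$$\langle g_1,d\theta\rangle=d\big(\tfrac12\|\theta\|^2\big)-\varepsilon\,(x_1\,dx_2-x_2\,dx_1).$$

Along a path that is neutral for group 1, each horizontal loop raises $\frac12x_3^2$ by $2\varepsilon$ times its signed area. Evaluating (1) gives (Appendix C.7)

$$\lim_{\delta\to0}\mathcal E_\delta=\frac{2-\eta(1+\varepsilon^2)}{\eta\big(\sqrt{1+\varepsilon^2}-1\big)}\,\log\frac{s_1}{s_0}.\tag{2}$$

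The coefficient is asymptotic to $(4-2\eta)/(\eta\varepsilon^2)$ as $\varepsilon\to0$.

All PPS points induce the same group means here. Group 1's excess risk $s^2/2$ can be raised from nearly $0$ to nearly $1/2$, although no update increases its loss on the data used for that update.

**Linear regression.** Let group $i$ have bounded features with second moment $Q_i\succ0$. Let its labels be $\langle w_i+\varepsilon\theta_M,x\rangle$ plus independent centered noise, where $\theta_M=P_M\theta$ keeps the coordinates in a set $M$. Then $A_1=Q_1(I-\varepsilon P_M)$.

Take two groups with $w_1\ne w_2$, $d\ge3$, and small $\varepsilon>0$. By Corollary 4.2, MGD can be steered toward group 2 exactly when $Q_1$ has a nonzero entry between $M$ and its complement. Any positive random fraction $\pi$ of group 2 can produce $u_t$ by adding $-\langle Q_2^{-1}u_t,x\rangle/\pi$ to its labels. These changes can be made arbitrarily small.

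**Strategic logistic regression.** In the credit model of Anonymous (2027), group $i$ reports $x'=x-\epsilon_i\theta_M$ with $\epsilon_i>0$. Let $\sigma$ be the sigmoid. Differentiating the decoupled gradient gives

$$\Omega_i=\tfrac{\epsilon_i}{2}\big(\theta_M\bar x_i^\top-\bar x_i\theta_M^\top\big),\qquad\bar x_i=\mathbb E_i[\sigma'(\theta^\top x')\,x'].$$

With three groups, Lemma 3.3 excludes barriers wherever $g_1,g_2,\theta_M,\bar x_1,\bar x_2$ are linearly independent. We have not checked this condition, or Assumption 2.1, on their dataset.

## 6 CONCLUSION

Under performative feedback, avoiding regressions at every update does not secure a compromise. In the absence of barriers, an arbitrarily weak signal from one group selects the PPS point at which any Pareto learner ends. For MGD with two objectives, barriers are the only obstruction, and the cost of steering has an explicit formula. Harming another group in this way requires environment drift and multiplier drift together.

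## A RELATED WORK

**Performative and multi-objective learning.** MGD is due to Fliege & Svaiter (2000) and Désidéri (2012). PMOO, PPS points, and the PMGD update studied here come from Anonymous (2027). Proposition 2.5(ii) uses that paper's anchoring argument, and barriers are a local version of its anchors. Boudou et al. (2026) show that non-affine gradient aggregation can destroy monotonicity and worsen algorithmic stability. That effect alone cannot produce the harm found here, since Proposition 2.5(ii) rules it out for static losses.

**Algorithmic collective action.** Hardt et al. (2023) ask how large a collective must be to control a learner. Their sufficient size for convex risk minimization depends on the unperturbed gradient at the target, and their gradient-control strategy cancels the gradient along a path to it. Ben-Dov et al. (2024) show that robust reweighting can increase a collective's effective size. Here the signal is arbitrarily small even relative to the collective's own group gradient, the target is a fixed distance away, and the effect outlasts the action.

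**Nonholonomic motion.** The link between non-integrability and reachability goes back to Carathéodory (1909). We use it through the orbit theorem of Sussmann (1973). Improving cycles for non-integrable preferences are studied by Hurwicz & Richter (1979), and drift along neutral directions of dissipative systems by Landsberg (1992). The closest analogue of our barriers is the integral-surface criterion for repeatable motion of redundant robots (Shamir & Yomdin, 1988; Roberts & Maciejewski, 1994). The geometry of our first example and the use of sinusoids are those of Brockett (1982). Testing second-order gains one frequency at a time follows periodic control (Bittanti et al., 1973).

What we add is the reduction of every Pareto learner to one nonholonomic system, together with the exact criterion and cost for discrete MGD.

## B DISCUSSION

**What a defense must give up.** On the instances of Corollary 3.4, memory and attack detection cannot help a learner that keeps both (P1) and (P2). It must sometimes accept a regression or decline to settle. Fixed weights resist steering because they accept regressions.

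**Limitations.** The analysis uses population gradients, and the collective must know the fields $g_i$ and the starting point. Steering can be slow. In the mean-estimation example, it takes at least order $1/(\eta\varepsilon^2\delta^2)$ rounds for small $\eta$ and $\varepsilon$ as $\delta\to0$. For $m>2$ we prove sufficient conditions only.

**Future directions.** It remains to find the exact criterion and cost for more objectives, and to determine how sampling noise competes with the signal.

## C PROOFS

Throughout, $c$ denotes a positive constant that may change between occurrences.

### C.1 Proofs of Lemma 2.3 and Proposition 2.5

*Proof of Lemma 2.3.* (i) For fixed $\lambda$ and $u$, expanding the square shows that $T=I-\eta G_u(\cdot)\lambda$ is $r$-Lipschitz. Let $\lambda$ be the MGD multiplier at $\theta$, and let $v=T\theta-\theta$. Optimality of $\lambda$ gives

$$\big(G_u(\theta)^\top v\big)_i\le-\|v\|^2/\eta,\qquad\text{with equality if }\lambda_i>0.\tag{3}$$

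This proves (P1). For (P2), we have $\|v\|=\eta\,\nu(\theta,u)$ and

$$\nu(T\theta,u)\le\|T\theta-T(T\theta)\|/\eta\le r\,\nu(\theta,u).\tag{4}$$

(ii) At $\zeta_t=\eta\sqrt\tau\lambda_t$, we have $\hat G_u\lambda=(G_u\lambda,\sqrt\tau(\lambda_t-\lambda))$. Its squared norm is the PMGD objective. The step $-\eta\hat G_u\lambda$ sends $\zeta_t$ to $\eta\sqrt\tau\lambda$. Thus PMGD is MGD for the fields $\hat g_i$, which satisfy Assumption 2.1 with other constants. The map $I-\eta\hat G_u(\cdot)\lambda$ is still $r$-Lipschitz, because its second block is constant. The proof of (i) applies.

(iii) The signal adds $\langle u_t,\cdot\rangle$ to objective $m$. Since no objective increases, strong convexity gives $(G_{u_t}(\theta_t)^\top v_t)_i\le-\frac\mu2\|v_t\|^2$. This proves (P1). Averaging with the minimum-norm multiplier gives $\|v_t\|\le2\nu(\theta_t,u_t)/\mu$. The new model is Pareto stationary on the old data, so

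$$\nu(\theta_{t+1},u_t)\le\varepsilon L\|v_t\|\le(2\varepsilon L/\mu)\,\nu(\theta_t,u_t).\qquad\square$$

*Proof of Proposition 2.5.* For (i), iterate $\|\theta_{t+1}-\theta(\lambda)\|\le r\|\theta_t-\theta(\lambda)\|+\eta\delta$.

For (ii), inequality (3) gives $f(\theta+v)-f(\theta)\le-(1/\eta-\Gamma/2)\|v\|^2\le0$. For PMGD, apply the same argument to $f(\theta)+\frac{\eta\tau}2\|\lambda-e_i\|^2$. Its gradient in $(\theta,\zeta)$ is $\hat g_i$, with Lipschitz constant $\max\{\Gamma,1/\eta\}<2/\eta$. Finally, $\|\lambda_0-e_i\|^2\le2$. $\square$

### C.2 Proof of Theorem 3.2

We use the **orbit theorem** (Sussmann, 1973). For a family of smooth vector fields on a manifold, the orbit of a point is the set reachable by finitely many forward or backward flows of those fields. The orbits partition the manifold, and each is an immersed submanifold to which all the fields are tangent.

**A neutral path.** At a regular point, let $P$ be the orthogonal projector onto $\mathcal N$, and set

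$$w(\theta)=-(B^\top B)^{-1}B^\top g_m,\qquad u(\theta)=-Pg_m.$$

Then $Bw+g_m+u=0$. Let $\mathcal T$ be the open set of regular points with $w>0$ and $\|u\|<\delta$. On $\mathcal C$ we have $w>0$ and $u=0$, so $\mathcal C\subseteq\mathcal T$.

Apply the orbit theorem to $Pe_1,\dots,Pe_d$ on $\mathcal T$. If the orbit through a point of $\mathcal C$ had dimension less than $d$, a small piece of it would be a barrier through that point. Hence every orbit meeting $\mathcal C$ is open. By connectedness, $\mathcal C$ lies in a single orbit. We obtain a Lipschitz path $\bar\theta:[0,1]\to\mathcal T$ from $\theta_a$ to $\theta_b$ with $\bar\theta'\in\mathcal N(\bar\theta)$ almost everywhere.

Along this path, put $\bar G=G_{u(\bar\theta)}(\bar\theta)$ and $\bar\lambda=(w,1)/(1+\mathbf 1^\top w)$. Since $\bar G=[B,-Bw]$,

$$\bar G^\top\bar\theta'=0,\qquad\ker\bar G=\mathbb R\bar\lambda.\tag{5}$$

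By compactness, $\bar G$ and $u(\bar\theta)$ are Lipschitz, $\bar\lambda_i\ge1/c$, and $\|z\|\le c\|\bar Gz\|$ whenever $\mathbf 1^\top z=0$.

**The signal.** Choose an integer $n\ge1$ with $Cq^n\le\frac12$. For a large integer $N$, let

$$p_t=\min\{\lfloor t/n\rfloor/N,\,1\},\qquad\bar\theta_t=\bar\theta(p_t),\qquad u_t=u(\bar\theta_t).$$

This is a $\delta$-signal, and it vanishes for $t\ge nN$. Write $\bar G_t,\bar\lambda_t$ for the values at $p_t$. The constants below depend on the instance, the path, and $(C,q)$. They do not depend on $N$ or on the particular learner.

Let $\nu_t=\nu(\theta_t,u_t)$. We have $\nu_0=0$, and $\nu$ is $1$-Lipschitz in $u$. So (P2) gives $\nu_{(j+1)n}\le\frac12\nu_{jn}+c/N$. Applying (P2) within each block yields

$$\nu_t+\|v_t\|\le c/N\qquad\text{for all }t.\tag{6}$$

**Controlling the error.** Put $x_t=\theta_t-\bar\theta_t$ and $\xi_t=\bar G_t^\top x_t$. Let $\lambda$ attain $\nu_t$. Then

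$$\|\lambda-\bar\lambda_t\|\le c\|\bar G_t\lambda\|\le c(\nu_t+\|x_t\|).$$

Strong monotonicity and $\bar G_t\bar\lambda_t=0$ give

$$\alpha\|x_t\|^2\le\langle G_{u_t}(\theta_t)\lambda-\bar G_t\lambda,\,x_t\rangle\le\nu_t\|x_t\|+c(\nu_t+\|x_t\|)\|\xi_t\|.$$

Considering separately $\|x_t\|\le\nu_t$ and $\|x_t\|>\nu_t$, we obtain

$$\|x_t\|\le c\,(\nu_t+\|\xi_t\|).\tag{7}$$

By (P1), every coordinate of $\bar G_t^\top v_t$ is at most $\Gamma\|x_t\|\|v_t\|$. Their $\bar\lambda_t$-weighted sum is zero, and the weights are bounded below. Hence

$$\|\bar G_t^\top v_t\|\le c\|x_t\|\|v_t\|\le c\|x_t\|/N.\tag{8}$$

**Accumulation.** We have

$$\xi_{t+1}-\xi_t=\bar G_t^\top v_t-\bar G_t^\top(\bar\theta_{t+1}-\bar\theta_t)+(\bar G_{t+1}-\bar G_t)^\top x_{t+1}.$$

The middle term is $O(N^{-2})$ by (5) and the Lipschitz property of $\bar G$. Also, $\|x_{t+1}\|\le\|x_t\|+c/N$. Combining these facts with (6)–(8) gives

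$$\|\xi_{t+1}\|\le(1+c/N)\|\xi_t\|+c/N^2.$$

Since $\xi_0=0$, it follows that $\|\xi_{nN}\|\le c/N$, and therefore $\|\theta_{nN}-\theta_b\|\le c/N$.

From then on the signal is zero. By (P2), the remaining path has length at most $C^2\nu_{nN}/(1-q)\le c/N$, and its limit is PPS. Taking $N$ large completes the proof. $\square$

### C.3 Proof of Lemma 3.3

Let $\theta$ lie on a barrier $\Sigma$. A nonzero normal to $\Sigma$ at $\theta$ is orthogonal to $\mathcal N(\theta)$, so it equals $B(\theta)w$ for some $w\ne0$.

Extend any two vectors of $\mathcal N(\theta)$ to smooth sections $X,Y$ of $\mathcal N$. Both are tangent to $\Sigma$, so their bracket $[X,Y]=DY\,X-DX\,Y$ is too. Differentiating $\langle g_i,X\rangle=\langle g_i,Y\rangle=0$ gives

$$\langle g_i,[X,Y]\rangle=2X^\top\Omega_iY\qquad(i<m).$$

Multiplying by $w_i$ and summing shows that $\sum_iw_i\Omega_i(\theta)$ vanishes as a form on $\mathcal N(\theta)$. $\square$

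### C.4 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* Let $k=m-1$. An instance with a marked multiplier $\lambda>0$ can be parametrized by $((A_i),\lambda,\theta,B)$, where $\theta=\theta(\lambda)$ and $B=B(\theta)$. Indeed, $G(\theta)\lambda=0$ recovers $g_m(\theta)$, and then $b_i=A_i\theta-g_i(\theta)$. This correspondence is a semialgebraic bijection.

Rank deficiency of $B$ has codimension $d-k+1>k$. For a fixed $B$ of full rank, the $k$ restricted curls depend linearly and surjectively on $(A_i)$. Each lies in a space of dimension

$$R=\binom{d-k}{2}\ge\binom{k+2}{2}\ge2k.$$

Their linear dependence therefore has codimension $R-k+1>k$.

Forgetting the $k$ parameters of $\lambda$ maps both exceptional sets into a semialgebraic set of instances of positive codimension. Its closure is null and nowhere dense. Outside this closure, Lemma 3.3 lets us apply Theorem 3.2 with $\mathcal C=\mathcal S^\circ$. Targets in $\mathcal S$ follow by density. $\square$

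*Proof of Corollary 3.5.* Use the fields of Lemma 2.3(ii). Their PPS points are $(\theta(\lambda),\eta\sqrt\tau\lambda)$. When $\lambda>0$, the vectors $\lambda-e_i$ for $i<m$ are linearly independent, as the last coordinate shows. The point is therefore regular, and its neutral space projects onto all of $\mathbb R^d$.

The new curls are $\Omega_i\oplus0$, so their restrictions to this space are independent. Apply Lemma 3.3, Theorem 3.2, and density. $\square$

### C.5 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* If no barrier meets $\gamma([s_0,s_1))$, apply Theorem 3.2 to this arc and let the target approach $\gamma(s_1)$.

Conversely, suppose a barrier $\Sigma$ contains $\gamma(s_*)$ with $s_0\le s_*<s_1$. It is a hypersurface with normal $g_1$. Near $\gamma(s_*)$, rescale a defining function $\phi$ of $\Sigma$ so that $\nabla\phi=g_1$ on $\Sigma$. By Hadamard's lemma, $\nabla\phi=g_1+\phi p$ for a smooth vector field $p$. Consequently,

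$$v^\top\nabla^2\phi\,v=v^\top Dg_1v+\langle p,v\rangle\langle g_1+\phi p,v\rangle+\phi\,v^\top Dp\,v.$$

By Lemma C.1, every MGD step has $\|v\|=O(\delta)$. Taylor's theorem and (3) give

$$\begin{aligned}\phi(\theta+v)&=(1+O(\delta))\phi(\theta)+(1+O(\delta))\langle g_1,v\rangle+\tfrac12v^\top Dg_1v+O(\delta)\|v\|^2\\&\le(1+O(\delta))\phi(\theta)-\big(1/\eta-\Gamma/2-O(\delta)\big)\|v\|^2.\end{aligned}$$

For small $\delta$, a step taken near $\gamma(s_*)$ thus preserves $\phi\le0$.

We have $(\phi\circ\gamma)'(s_*)=h(s_*)>0$. Fix $a>0$ so small that $s_*+3a<s_1$, the preceding estimate holds near $\gamma([s_*-3a,s_*+3a])$, and $\phi\circ\gamma$ increases strictly on this interval. Let $\sigma_t$ be as in Lemma C.1. We claim that for small $\delta$ and every $t$,

$$\sigma_t\le s_*-2a\qquad\text{or}\qquad\big(s_*-2a<\sigma_t\le s_*+a\ \text{ and }\ \phi(\theta_t)\le0\big).$$

This holds at $t=0$. A step leaving the first case has $\sigma_{t+1}\in(s_*-2a,s_*-a]$, and hence $\phi(\theta_{t+1})<0$. A step from the second case has $\phi(\theta_{t+1})\le0$ and $\sigma_{t+1}\le s_*+2a$. These force $\sigma_{t+1}\le s_*+a$, because $\theta_{t+1}$ is within $O(\delta)$ of $\gamma(\sigma_{t+1})$.

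The claim follows by induction. The iterates therefore remain a fixed distance from $\gamma(s_1)$. $\square$

*Proof of Corollary 4.2.* If $d\le2$, then $\dim\mathcal N\le1$, so points or integral curves of $\mathcal N$ are barriers. If $A_1$ is symmetric, the regular level sets of the potential of $g_1$ are barriers. In either case a barrier passes through $\gamma(s_0)$.

Now let $d\ge3$ and $\Omega_1\ne0$, and suppose $\Sigma$ is a barrier. For $\theta\in\Sigma$, Lemma 3.3 shows that $\Omega_1$ vanishes as a form on $g_1(\theta)^\perp$. Hence

$$\Omega_1=g_1(\theta)z^\top-z\,g_1(\theta)^\top$$

for some nonzero $z\perp g_1(\theta)$. So $\Omega_1$ has rank two, and $g_1(\theta)$ lies in its range.

It follows that $\Sigma$ lies in the plane $\gamma(0)+A_1^{-1}\operatorname{range}\Omega_1$. This forces $d=3$, with $\Sigma$ open in the plane. Then $\theta-\gamma(0)$ is tangent to $\Sigma$, so $\langle g_1(\theta),\theta-\gamma(0)\rangle=0$. This contradicts strong monotonicity, since $g_1(\gamma(0))=0\ne g_1(\theta)$. There is no barrier, and Theorem 4.1 applies. $\square$

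### C.6 Proof of Theorem 4.3

**Properties of $\beta$.** Since $\|I-\eta K\|\le r<1$, the denominator in (1) is bounded away from zero. Thus $\beta$ is continuous. The numerator, multiplied by $\eta$, equals

$$-(1-\cos\omega)\big(2/\eta-\operatorname{Re}z^*K_1z\big)-\sin\omega\,\operatorname{Im}z^*K_1z.$$

The first term is nonpositive and $O(\omega^2)$. The second vanishes identically if $K_1$ is symmetric, in which case $\beta=0$. Otherwise, a suitable $z$ and a small $\omega$ make the sum positive.

Assume now that $\beta>0$ on $[s_0,s_1]$. Choose a compact interval $I\subset(0,1)$ containing $[s_0,s_1]$ in its interior, with $\beta>0$ on $I$. Let $\Psi'=1/\beta$ on $I$.

We use the coordinates $(s,y)$ and the maps $U_s,Q_s$ of Lemma C.2. Under the Fourier transform, $y_{t+1}-y_t$ becomes multiplication by $\eta\chi_\omega$. Parseval's identity and (1) give

$$\sum_{t\in\mathbb Z}Q_s(y_t,y_{t+1})\le\beta(s)\sum_{t\in\mathbb Z}\|U_s(y_t,y_{t+1})\|^2$$

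for every finitely supported sequence. Extending a finite sequence by zero, we get

$$\frac1{\beta(s)}\sum_{t=a}^{b-1}Q_s(y_t,y_{t+1})\le\sum_{t=a}^{b-1}\|U_s(y_t,y_{t+1})\|^2+c\big(\|y_a\|^2+\|y_b\|^2\big).\tag{9}$$

**Lower bound.** Consider a successful $\delta$-signal with energy $\mathcal E$. With $\sigma_t$ as in Lemma C.1, let $t_1$ be the first time that $\sigma_t\ge s_1-\delta$. Let $t_0$ be the last earlier time that $\sigma_t\le s_0$.

For small $\delta$, the iterates in $[t_0,t_1]$ have coordinates $(s(t),y_t)$ with $s(t)\in I$. Moreover, $s(t_0)=s_0+O(\delta)$ and $s(t_1)=s_1+O(\delta)$. Put $\rho_t=\|y_t\|+\|u_t\|$. Since $\|y_t\|\le c\operatorname{dist}(\theta_t,\mathcal S)$, Lemma C.1 gives

$$\rho_t\le c\delta,\qquad\sum_{t=t_0}^{t_1}\rho_t^2\le c\,\mathcal E.$$

Fix an integer $N$. Some residue class modulo $N$ contributes at most $c\mathcal E/N$ to $\sum\|y_t\|^2$. Cut $[t_0,t_1]$ at the times in this class.

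On a resulting block $[a,b]$, Lemma C.2 gives $|s(t)-s(a)|\le cN\delta^2$. We may therefore replace $s(t)$ by $s(a)$ in $U$, $Q$, and $\Psi'$, at a cost of $o(1)\rho_t^2$ per step. Here $o(1)\to0$ as $\delta\to0$ with $N$ fixed, uniformly over signals. Lemma C.2 and (9) now give

$$\Psi(s(b))-\Psi(s(a))\le\sum_{t=a}^{b-1}\big(\|u_t\|^2+o(1)\rho_t^2\big)+c\big(\|y_a\|^2+\|y_b\|^2\big).$$

Summing over the blocks,

$$\Psi(s_1)-\Psi(s_0)-O(\delta)\le\big(1+c/N+o(1)\big)\mathcal E,$$

with $c$ independent of $N$. Letting $\delta\to0$ and then $N\to\infty$ proves the energy lower bound. Since $\mathcal E_\delta\le\delta^2T_\delta$, it also gives $T_\delta=\Omega(\delta^{-2})$.

**Upper bound.** Fix a small $\epsilon>0$. For $\omega\in2\pi\mathbb Q\setminus\pi\mathbb Z$, the sequence $Y_t=\operatorname{Re}(ze^{\mathrm i\omega t})$ is periodic. Terms in $e^{\pm2\mathrm i\omega t}$ sum to zero over a period. The ratio of the period sums of $Q_s$ and $\|U_s\|^2$ is therefore the quantity maximized in (1), including its prefactor.

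By continuity and compactness, we can split $[s_0,s_1+\epsilon]$ into finitely many intervals $I_j$ and choose such sequences $Y^j$, with a common period $p$, satisfying

$$\sum_{t=0}^{p-1}Q_s(Y^j_t,Y^j_{t+1})\ge(1-\epsilon)\beta(s)\sum_{t=0}^{p-1}\|U_s(Y^j_t,Y^j_{t+1})\|^2>0\tag{10}$$

for all $s$ in a closed neighborhood of $I_j$.

In phase $j$, use

$$u_t=E(s(t))\,U_{s(t)}\big(y_t,\ aY^j_{t+1}\big)$$

with a small amplitude $a>0$. Continue for whole periods until $s(t)$ passes the right end of $I_j$. The dynamics are deterministic, so this defines a signal in advance.

Lemma C.2 gives, inductively, $y_{t+1}=aY^j_{t+1}+O(a^2)$ and $\|u_t\|\le ca$. Taking $a$ to be a sufficiently small fixed multiple of $\delta$ ensures $\|u_t\|\le\delta$.

The first period of each phase uses $O(a^2)$ energy and changes $s$ by $O(a^2)$. By (10) and Lemma C.2, each later period increases $s$ by at least $a^2/c$. Its energy is at most $(1+o(1))/(1-\epsilon)$ times its increase in $\Psi$. Thus all phases finish within $O(\delta^{-2})$ rounds, with total energy at most

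$$\frac{\Psi(s_1+\epsilon)-\Psi(s_0)}{1-\epsilon}+o(1).$$

Now switch off the signal. By Lemma C.1, the model moves only $O(\delta)$ further, so the signal is successful for small $\delta$. Let $\delta\to0$ and then $\epsilon\to0$. $\square$

### C.7 Derivation of (2)

Here $h(s)=s$, and $K=K_1$ is normal with eigenvalues $k=1\pm\mathrm i\varepsilon$. Both forms in (1) are diagonal in its eigenbasis, so it suffices to maximize $-\operatorname{Re}[\chi_\omega/(k+\chi_\omega)]$.

As $\omega$ varies, $1/\chi_\omega$ traverses the line with real part $-\eta/2$. Hence $w=1+k/\chi_\omega$ traverses the line $\operatorname{Re}(\bar kw)=1-\eta|k|^2/2$. Its reciprocal $\chi_\omega/(k+\chi_\omega)$ traverses the circle through $0$ centered at $\bar k/(2-\eta|k|^2)$. Therefore

$$\beta(s)=\eta s\,\frac{|k|-1}{2-\eta|k|^2},$$

and integration gives (2). $\square$

### C.8 Auxiliary lemmas

**Lemma C.1** (Confinement). *Run MGD from a PPS point under a $\delta$-signal. Then*

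$$\operatorname{dist}(\theta_t,\mathcal S)+\|v_t\|\le c\delta,\qquad\sum_t\operatorname{dist}(\theta_t,\mathcal S)^2\le c\sum_t\|u_t\|^2.$$

*After the signal ends, the iterates converge to a PPS point along a path of length at most $c\delta$. In the setting of Sec. 4, if $\gamma(\sigma_t)$ is a nearest PPS point to $\theta_t$, then $|\sigma_{t+1}-\sigma_t|\le c\delta$.*

*Proof.* By (4) and the Lipschitz dependence of $\nu$ on $u$,

$$\nu(\theta_{t+1},0)\le r\,\nu(\theta_t,0)+2\|u_t\|.$$

Thus the $\ell^\infty$ and $\ell^2$ norms of $(\nu(\theta_t,0))_t$ are at most $2/(1-r)$ times those of the signal. Strong monotonicity gives $\operatorname{dist}(\theta,\mathcal S)\le\nu(\theta,0)/\alpha$. The bounds on the steps and the remaining length follow from $\|v_t\|=\eta\,\nu(\theta_t,u_t)$ and (4). Finally, $\gamma$ is a smooth embedding of a compact interval, so its inverse is Lipschitz. $\square$

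**Lemma C.2** (Second-order form of MGD). *In the setting of Sec. 4.2, let $I\subset(0,1)$ be a compact interval. Then $\theta=\gamma(s)+E(s)y$ defines smooth coordinates near $\gamma(I)$. Let one MGD step with signal $u$ take $(s,y)$ to $(s^+,y^+)$, and put $\rho=\|y\|+\|u\|$. Uniformly for $s\in I$ and small $\rho$, we have $\|y^+\|=O(\rho)$ and*

$$E(s)^\top u=U_s(y,y^+)+O(\rho^2),\qquad s^+-s=Q_s(y,y^+)+O(\rho^3),$$

*where*

$$U_s(y,y^+)=-\frac1s\Big(\frac{y^+-y}{\eta}+K(s)y\Big),$$

$$Q_s(y,y^+)=-\frac1{h(s)}\Big(\frac{\|y^+-y\|^2}{\eta}+\langle K_1(s)y,\,y^+-y\rangle\Big).$$

*Proof.* The coordinates exist because $\gamma$ is injective and $\langle n,\gamma'\rangle>0$.

At $\rho=0$, the two gradients are distinct and the minimum-norm multiplier is $(1-s,s)$. It remains interior for small $\rho$. The minimum-norm vector is therefore the orthogonal projection of

$$(1-s)g_1(\theta)+s\,(g_2(\theta)+u)=A(s)Ey+su+O(\rho^2)$$

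onto the complement of $g_1(\theta)-g_2(\theta)-u=n+O(\rho)$. Hence the step is

$$v=-\eta E\,(Ky+sE^\top u)+O(\rho^2).$$

In particular, both coordinates change by $O(\rho)$. Expanding the coordinate map gives

$$v=\gamma'(s)(s^+-s)+E(y^+-y)+O(\rho\,|s^+-s|).$$

Pairing the two expressions with $n$ shows that $s^+-s=O(\rho^2)$. Applying $E^\top$ then gives the formula for $U_s$.

Finally, $g_1(\theta)=sn+Dg_1(\gamma(s))Ey+O(\rho^2)$, so

$$\langle g_1(\theta),v\rangle=h(s)(s^+-s)+\langle K_1y,\,y^+-y\rangle+O(\rho^3).$$

By equality in (3), the left side is $-\|v\|^2/\eta=-\|y^+-y\|^2/\eta+O(\rho^3)$. This gives the formula for $Q_s$. $\square$
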